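# On the price of tuning randomized p-values from the data in the Schweder–Spjøtvoll estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the proportion $\pi_0$ of true hypotheses among $m$ composite null hypotheses. With the randomized $p$-values of Hoang and Dickhaus, the Schweder–Spjøtvoll estimator has two tuning parameters $\lambda$ and $c$, and its bias is non-negative if they are fixed in advance. We ask what it costs to choose them from the data. For independent null $p$-values that admit this randomization for every $c$, we show that the uniform distribution is least favorable, although the tuned estimator is not monotone. This gives the exact worst-case bias of the tuning rule of Hoang and Dickhaus, which is negative. We then construct an explicit estimator with non-negative bias that competes with all pairs $(\lambda,c)$ at once. To first order it pays $\sqrt{3\log(1/q)}$ standard errors, where $q$ is the probability mass of $(\lambda c,c)$. No estimator with non-negative bias improves on the constant $3$. The same correction yields an adaptive step-up test without tuning parameters that controls the false discovery rate under such composite nulls for every $m$.

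**Keywords:** Bias · Composite null hypotheses · False discovery rate · Least favorable configuration · Oracle inequality

## 1 Introduction

The estimator of Schweder and Spjøtvoll (1982) divides the fraction of $p$-values above some $\lambda\in(0,1)$ by $1-\lambda$. Under composite null hypotheses it can overestimate $\pi_0$ severely, because parameters in the interior of a null hypothesis push the $p$-value towards one. Building on Dickhaus (2013), Hoang and Dickhaus (2020) therefore replace each $p$-value $p_j$ by

$$p_j^{rand}(c)=U_j\mathbf 1\{p_j\ge c\}+(p_j/c)\mathbf 1\{p_j<c\},$$

where the $U_j$ are independent $\mathrm{Uni}[0,1]$ variables, independent of the data. We denote the resulting estimator by $\hat\pi_0(\lambda,c)$. Under a shape condition on the null distributions, its bias is non-negative for every fixed $c$. The value $c^\star$ with the smallest bias is unknown, so they propose the value $c_0$ that minimizes the conditional expectation of $\hat\pi_0(\lambda,c)$ given the data.

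Their validity theorem does not cover $c_0$, which is computed from the same $p$-values. Does the bias stay non-negative? If not, how closely can an estimator with non-negative bias approach the best choice of $(\lambda,c)$?

The existing theory of data-driven tuning mostly concerns the false discovery rate (FDR) of adaptive versions of the step-up test of Benjamini and Hochberg (1995). One approach needs estimators that are non-decreasing in every $p$-value (Benjamini et al. 2006; Blanchard and Roquain 2009). This fails here: the estimate drops when a $p$-value moves from just below $c$ to just above it. A second approach exploits the shape condition, but with a threshold that is fixed (Ellis et al. 2020; Tian and Ramdas 2019) or a backward stopping time (Zhao et al. 2019). The minimizer $c_0$ is neither. The closest work is Gao and Roquain (2026), who minimize a non-monotone estimator over intervals. For independent $p$-values, their FDR guarantee for this estimator assumes exactly uniform null distributions. For conservative nulls they use a monotone estimator instead.

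We obtain three results. The first is a comparison theorem that replaces monotonicity by a weaker property, which the tuned estimator has. It shows that the answer to the first question is no, and it gives the exact worst case. The second is a corrected estimator with an oracle inequality and a matching lower bound. The third is finite-sample FDR control for interval minimization under composite nulls, with a correction in closed form.

Section 2 fixes the model and Section 3 contains the comparison theorem. Section 4 treats the estimation of $\pi_0$ and Section 5 treats adaptive tests. Section 6 discusses limitations. The longer proofs are in the appendix.

## 2 Model setup

Let $p=(p_1,\dots,p_m)\in[0,1]^m$ be the vector of $p$-values. Let $I_0$ be the set of true null hypotheses, with $m_0=|I_0|\ge1$ and $\pi_0=m_0/m$. We use two assumptions.

- **(A1)** The $p_j$, $j\in I_0$, are independent, and jointly independent of $(p_j)_{j\notin I_0}$.
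- **(A2)** For $j\in I_0$, the function $t\mapsto\mathbb P(p_j\le t)/t$ is non-decreasing on $(0,1]$.

Assumption (A2) is condition (2.) in Theorem 1 of Hoang and Dickhaus (2020), and it is called uniform validity by Zhao et al. (2019). It holds for one-sided $Z$-tests and $t$-tests. The null distributions may differ from each other, and the remaining $p$-values are arbitrary. In the *Dirac-uniform configuration*, the null $p$-values are uniform and the others are zero. Throughout, $V_1,V_2,\dots$ are independent $\mathrm{Uni}[0,1]$ variables.

For $\lambda\in(0,1)$ and $c\in(0,1]$ we call $(\lambda c,c)$ a *window*, and we put

$$A(\lambda,c)=\#\{j:p_j>\lambda c\},\qquad N(\lambda,c)=\#\{j:\lambda c<p_j<c\}.$$

We write $A_x$ and $N_x$ for the same counts in another vector $x$. Averaging over the $U_j$ gives

$$\bar\pi_0(\lambda,c):=\mathbb E[\hat\pi_0(\lambda,c)\mid p]=\frac1m\Big\{A(\lambda,c)+\frac{\lambda}{1-\lambda}N(\lambda,c)\Big\}.\tag{1}$$

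The value $c_0$ minimizes (1) for fixed $\lambda$. We may ignore $c=0$, since it gives the value one and (1) is at most one for small $c>0$. Finally, let

$$h(\lambda,c)=\mathbb E\hat\pi_0(\lambda,c),\qquad q(\lambda,c)=\frac{\mathbb EN(\lambda,c)}m,\qquad\sigma(\lambda,c)=\frac{\sqrt{q(\lambda,c)/m}}{1-\lambda}.$$

For i.i.d. $p$-values with a positive density and a narrow window, $\sigma$ is the standard error of $\hat\pi_0(\lambda,c)$ to first order.

A *running estimator* is a measurable function $\hat m(t)=\hat m(t,p)\in(0,\infty)$, $t\in[0,1)$, that is non-decreasing and right-continuous in $t$ and depends on $p$ only through $(p_j\vee t)_{j\le m}$. Let $R(t)=\#\{j:p_j\le t\}$. The *step-up test* at level $\alpha\in(0,1)$ based on $\hat m$ rejects the $j$-th hypothesis if

$$t\,\hat m(t)\le\alpha R(t)\quad\text{for some }t\in[p_j,1).\tag{2}$$

For $\hat m\equiv m$ this is the Benjamini–Hochberg test. The FDR is the expected proportion of true null hypotheses among those rejected, with $0/0=0$.

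## 3 The least favorable distribution

### 3.1 General properties

**Definition 1.** A *$\rho$-contraction* of $x\in[0,1]^n$, where $\rho\in(0,1]$, is a vector $x'$ obtained by multiplying the $k$ smallest coordinates of $x$ by $\rho$, for some $k$. Ties may be broken in any way. For $r\in\{0,1\}$, let $\mathcal C_r$ be the class of bounded, measurable, symmetric functions $\Psi\ge0$ with

$$\Psi(x')\ge\rho^r\,\Psi(x)\quad\text{for all }x,\text{ all }\rho\text{ and all }\rho\text{-contractions }x'\text{ of }x.$$

A contraction moves points downwards, so this requirement is weaker than being non-increasing in each coordinate. It is useful here because the family of windows with a given $\lambda$ is closed under shrinking $c$.

**Lemma 1.** *Let $x'$ be a $\rho$-contraction of $x$. For every $(\lambda,c)$ there is a $c'\in\{c,\rho c\}$ with $A_{x'}(\lambda,c')\le A_x(\lambda,c)$ and $N_{x'}(\lambda,c')\le N_x(\lambda,c)$.*

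*Proof.* Let $s$ be the largest of the coordinates that are multiplied by $\rho$. If $c>s$, take $c'=c$. The moved points start below $c$ and move down, so neither count increases. If $c\le s$, take $c'=\rho c$. All points below $c$ move together with the window, and all others end up in $[\rho c,1]$. Hence both counts are unchanged. ∎

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\Psi\in\mathcal C_0$ is defined on $[0,1]^{m_0}$, then $\mathbb E\Psi((p_j)_{j\in I_0})\le\mathbb E\Psi(V_1,\dots,V_{m_0})$.*

*(b) Let $\Psi\in\mathcal C_1$ be defined on $[0,1]^{m_0-1}$. Let $\hat m$ be a running estimator with*
$$1/\hat m(t,p)\le\Psi\big((p_j)_{j\in I_0\setminus\{i\}}\big)\quad\text{for all }t,\text{ all }p\text{ and all }i\in I_0.$$
*Then the step-up test (2) satisfies*
$$\mathrm{FDR}\le\alpha\,m_0\,\mathbb E\Psi(V_1,\dots,V_{m_0-1}).$$

The proof is in the appendix. For identically distributed nulls, part (a) also follows from the classical comparison of spacings under the dispersive order, applied to $-\log p_j$ (Shaked and Shanthikumar 2007, Section 3.B). Part (b) extends the backward martingale argument of Storey et al. (2004).

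### 3.2 Consequences for the data-driven constant $c_0$

Fix $\lambda$. With $V=(V_1,\dots,V_n)$ and a Brownian bridge $B$, define

$$D_n=n-\min_c\Big\{A_V(\lambda,c)+\frac{\lambda}{1-\lambda}N_V(\lambda,c)\Big\},\qquad\kappa_\lambda=\mathbb E\sup_{0\le c\le1}\frac{B(\lambda c)-\lambda B(c)}{1-\lambda}.$$

Taking $c\in\{0,1\}$ shows that $\kappa_\lambda>0$.

**Corollary 1.** *Assume (A1) and (A2).*

*(a) The variable $m_0-m\bar\pi_0(\lambda,c_0)$ is stochastically not larger than $D_{m_0}$. In the Dirac-uniform configuration they have the same law. Hence the smallest possible bias of $\hat\pi_0(\lambda,c_0)$ is exactly $-\mathbb ED_{m_0}/m$.*

*(b) The sequence $\mathbb ED_n$ is positive and non-decreasing, and $\mathbb ED_n\sim\kappa_\lambda\sqrt n$. Hence $\mathbb ED_m/m$ is the smallest additive constant that makes the bias non-negative in all configurations.*

*(c) Let all hypotheses be true, with uniform $p$-values. The Benjamini–Hochberg test at level $\alpha/\{\bar\pi_0(\lambda,c_0)+1/(m(1-\lambda))\}$ satisfies*
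$$\liminf_{m\to\infty}\sqrt m\,(\mathrm{FDR}/\alpha-1)\ge\kappa_\lambda.$$

*Proof.* (a) Deleting the non-null $p$-values cannot increase $A$ or $N$, and it changes nothing if they are zero. By Lemma 1, $\mathbf 1\{D_{m_0}>z\}$ belongs to $\mathcal C_0$ as a function of $V$, for every $z$. Now apply Theorem 1(a). Since $c_0$ is a function of $p$, the estimators $\hat\pi_0(\lambda,c_0)$ and $\bar\pi_0(\lambda,c_0)$ have the same mean.

(b) If $\hat F_n$ is the empirical distribution function of $V$, then
$$D_n=n\sup_c\frac{\hat F_n(\lambda c)-\lambda\hat F_n(c-)}{1-\lambda}.$$
This is a supremum of sums of $n$ centered i.i.d. terms, so its mean is non-decreasing by Jensen's inequality. It is non-negative, and it equals $n$ if all $V_j\le\lambda$. The limit follows from Donsker's theorem, with uniform integrability from the Dvoretzky–Kiefer–Wolfowitz inequality.

Part (c) is proved in the appendix. ∎

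Thus the rule $c_0$ loses the non-negative bias, and the usual extra term $1/(m(1-\lambda))$ does not rescue FDR control. Inverting part (a) gives finite-sample upper confidence bounds for $m_0$.

## 4 Estimation of the proportion of true null hypotheses

### 4.1 A corrected estimator

We now let the data choose both parameters. Minimizing (1) directly would select a tiny empty window, so we first inflate the counts. For $k>0$ put

$$w(k)=\Big(1+\frac1{\sqrt m}\Big)\min_{i=1,2,\dots}\frac{s_ik+b_i}{1-e^{-s_i}},\qquad s_i=\frac{e^{\sqrt i}}{\sqrt m},\quad b_i=3\sqrt i+2\log i.\tag{3}$$

This function is increasing and concave, and $w(k)\ge k$. Building a curved boundary from straight lines is a standard device in sequential analysis (see Howard et al. 2021).

**Definition 2.** The corrected estimator is
$$\tilde\pi_0=\frac1m\inf_{\lambda,c}\Big\{w\big(A(\lambda,c)+1\big)+\frac\lambda{1-\lambda}\,w\big(N(\lambda,c)+1\big)\Big\}.\tag{4}$$

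To compute it, one only needs windows with end points in $\{0,p_1,\dots,p_m,1\}$. Its analysis rests on the function

$$\Psi_w(x)=\sup_{\lambda,c}\frac{(1-\lambda)c}{w(N_x(\lambda,c)+1)},$$

which belongs to $\mathcal C_1$ by Lemma 1. Below, $C$ denotes universal constants, and $\log_+=\max(\log,0)$.

**Lemma 2.** *(a) For $1\le n\le m$, we have $n\,\mathbb E\Psi_w(V_1,\dots,V_{n-1})\le1$.*

*(b) For real $1\le k\le m+1$, we have $w(k)\le k+\sqrt{3k\log_+(m/k)}+C\{\sqrt k+\log(em)\}$.*

The proof is in the appendix.

**Theorem 2.** *(a) Under (A1) and (A2), $\mathbb E\tilde\pi_0\ge\pi_0$ for every $m$.*

*(b) Let $p_1,\dots,p_m$ be independent, with arbitrary distributions. For every $(\lambda,c)$, with $q=q(\lambda,c)$ and $\sigma=\sigma(\lambda,c)$,*
$$\mathbb E\big(\tilde\pi_0-h(\lambda,c)\big)_+\le\sigma\Big(\sqrt{3\log(1/q)}+C\Big)+\frac C{\sqrt m}+\frac{C\log(em)}{m(1-\lambda)}.\tag{5}$$
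*The first term is read as zero if $q=0$.*

*Proof.* (a) Let $\Upsilon(x)$ be the infimum in (4), computed from the counts of $x\in[0,1]^{m_0}$. Then $m\tilde\pi_0\ge\Upsilon((p_j)_{j\in I_0})$. The function $\Upsilon$ is bounded, and by Lemma 1 contractions do not increase it. Theorem 1(a), applied to a constant minus $\Upsilon$, gives $m\,\mathbb E\tilde\pi_0\ge\mathbb E\Upsilon(V_1,\dots,V_{m_0})$.

Since $A_x(\lambda,c)\ge N_x(\lambda c,1)$, we have
$$w(A_x(\lambda,c)+1)+\frac{\lambda}{1-\lambda}w(N_x(\lambda,c)+1)\ge\frac{1-\lambda c}{\Psi_w(x)}+\frac{\lambda c}{\Psi_w(x)}=\frac1{\Psi_w(x)}.\tag{6}$$
Deleting a coordinate cannot decrease $\Psi_w$. Jensen's inequality and Lemma 2(a) therefore give
$$\mathbb E\Upsilon(V_1,\dots,V_{m_0})\ge1/\mathbb E\Psi_w(V_1,\dots,V_{m_0-1})\ge m_0.$$

(b) Let $Z$ be a sum of $m$ independent indicators with mean $mz$. Because $w(Z+1)\ge Z$ and $w$ is concave,
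$$\mathbb E\big(w(Z+1)-mz\big)_+\le\mathbb E|Z-mz|+w(mz+1)-mz.$$
We have $\mathbb E|Z-mz|\le\sqrt{mz}$. By Lemma 2(b), the right-hand side is thus at most
$$\sqrt{mz}\,\big(\sqrt{3\log(1/z)}+C\big)+C\log(em).$$
Apply this to $Z=N(\lambda,c)$, where $z=q$, and to $Z=A(\lambda,c)$, where we bound it by $C\sqrt m$. Since $mh=\mathbb EA+\frac\lambda{1-\lambda}\mathbb EN$, inequality (5) follows from (4). ∎

**Remark 1.** Suppose the $p$-values are i.i.d. with a continuous distribution function $F$, and let $\pi_0^{\max}=\inf_{\lambda,c}h(\lambda,c)$. This is the largest weight that a mixture component satisfying (A2) can have in $F$. To see this, note that
$$1-h(\lambda,c)=\frac{F(\lambda c)-\lambda F(c)}{1-\lambda}.$$
It follows that $h$ is at least the weight of any such component. It also follows that $(F(t)-1+\pi_0^{\max})_+/t$ is non-decreasing, so $(F-1+\pi_0^{\max})_+$ is such a component.

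Conditioning on the component labels, Theorem 2(a) gives $\mathbb E\tilde\pi_0\ge\pi_0^{\max}$. Together with (5), this yields
$$\mathbb E|\tilde\pi_0-\pi_0^{\max}|\le2\,\mathbb E(\tilde\pi_0-\pi_0^{\max})_+\longrightarrow0$$
for every continuous $F$.

Suppose in addition that $\pi_0^{\max}=1-F(t_0)+t_0f(t_0)$ for some $t_0\in(0,1)$ near which $F$ has a twice continuously differentiable density $f$. Then $t_0$ is a local minimizer of $1-F(c)+cf(c)$, so $f'(t_0)=0$ and $h(\lambda,t_0)-\pi_0^{\max}=O((1-\lambda)^2)$. Taking $1-\lambda=(\log m/m)^{1/5}$ in (5) gives the rate $(\log m/m)^{2/5}$.

### 4.2 The constant 3 is optimal

Consider any sequence of estimators $T_m$, possibly randomized, that have non-negative bias and satisfy (5) with some constant in place of $3$. Take $\lambda=1/2$ and $c=1$. For i.i.d. uniform $p$-values we obtain

$$\mathbb ET_m\ge1\qquad\text{and}\qquad\mathbb E(T_m-1)_+=O(m^{-1/2}).\tag{7}$$

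The lower bound uses nothing else.

**Theorem 3.** *Let $T_m$ satisfy (7) for i.i.d. uniform $p$-values. Let $0<\gamma<3$, and let $n=n_m\to\infty$ be integers with $n\log n=o(m)$. For all large $m$ there are a distribution of i.i.d. $p$-values and a pair $(\lambda,c)$, with $c\ge1/2$ and $q\sim c(1-\lambda)=1/(2n)$, such that*
$$\mathbb E\big(T_m-h(\lambda,c)\big)_+\ge(1-o(1))\,\sigma\sqrt{\gamma\log(1/q)}.$$
*The distribution function is a mixture of a convex one, with weight $h(\lambda,c)$, and a concave one.*

The proof is in the appendix. Along these sequences the right-hand side of (5) equals $(1+o(1))\,\sigma\sqrt{3\log(1/q)}$. So (5) is sharp at all these scales. This holds even with convex nulls and concave alternatives, the setting emphasized by Hoang and Dickhaus (2020).

Scanning $1/q$ windows in a test of fixed level costs $\sqrt{2\log(1/q)}$ standard errors (Dümbgen and Spokoiny 2001; Dümbgen and Walther 2008). The larger constant has a simple explanation. Wrongly selecting a narrow window lowers the estimate by about $(mq)^{-1/2}$, while only $m^{-1/2}$ is available to offset this in the mean. Each of the $1/q$ windows may therefore be wrongly selected with probability only about $q^{3/2}$. Constraints of this type are familiar from adaptive estimation (Brown and Low 1996).

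## 5 Adaptive tests

Null hypotheses deep inside their parameter region count towards $m_0$, but they rarely produce small $p$-values. For testing, it is enough to estimate the density of the $p$-values in a window above the rejection threshold. We use the running estimator

$$\tilde m(t)=\inf_{\lambda,c:\ \lambda c>t}\frac{w(N(\lambda,c)+1)}{(1-\lambda)c}.\tag{8}$$

The idea of minimizing over the intervals above a data-driven threshold is due to Gao and Roquain (2026). Their version requires a minimal interval length, a lower bound on the estimate and a simulated normalizing factor. Formula (8) needs none of these, and the null $p$-values need not be uniform.

**Theorem 4.** *Under (A1) and (A2), the step-up test based on $\tilde m$ has $\mathrm{FDR}\le\alpha$ for all $m$ and $\alpha$. The same holds for every running estimator $\hat m\ge\tilde m$. This includes $m\tilde\pi_0$ with the infimum in (4) restricted to $\lambda c>t$.*

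*Proof.* Deleting $p$-values cannot increase any count. Hence $1/\tilde m(t,p)\le\Psi_w((p_j)_{j\in I_0\setminus\{i\}})$, and Theorem 1(b) and Lemma 2(a) apply. The last claim follows as in (6), with $\tilde m(t)$ in place of $1/\Psi_w(x)$. ∎

Validity of the $p$-values alone would not suffice. If all hypotheses are true and uniform $p$-values above $1/2$ are rounded up to one, then $\tilde m(1/2)=O(\log m)$ and the FDR tends to one.

For U-shaped densities, which are typical of one-sided testing, the test is asymptotically optimal in the following sense.

**Proposition 1.** *Let the $p$-values be i.i.d. with distribution function $F$ and a density $f$ that is continuous on $(0,1)$, strictly decreasing on $(0,t_0]$ and non-decreasing on $[t_0,1)$. Suppose that $\mu=f(t_0)>0$ and that $\mu t^*=\alpha F(t^*)$ for some $t^*\in(0,t_0)$.*

*(a) For $0<t<t^*$, the test based on $\tilde m$ rejects all hypotheses with $p_j\le t$, with probability tending to one.*

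*(b) For $t>t^*$, no sequence of tests that controls the FDR at level $\alpha$ under (A1) and (A2) makes at least $R(t)$ rejections with probability tending to one.*

*Proof.* The ratio $F(t)/t$ is strictly decreasing on $(0,t_0]$.

(a) We have $\mu t<\alpha F(t)$. A short fixed window at $t_0$ and Lemma 2(b) give $\tilde m(t)/m\le\mu+\varepsilon+o_{\mathbb P}(1)$ for any $\varepsilon>0$. So (2) holds at $t$ with probability tending to one.

(b) We may assume $t\le t_0$. The function $g(s)=f(s\vee t_0)$ is non-decreasing and satisfies $g\le f$. Declare the $j$-th hypothesis true with probability $(g/f)(p_j)$, independently over $j$. Given these labels, (A1) and (A2) hold. Hence the average of $(g/f)(p_j)$ over the rejected hypotheses has expectation at most $\alpha$.

The ratio $g/f$ is non-decreasing. If at least $R(t)$ hypotheses are rejected, this average is therefore at least the average over the $R(t)$ smallest $p$-values, which converges to $\mu t/F(t)$. So the probability of at least $R(t)$ rejections has upper limit at most $\alpha F(t)/(\mu t)<1$. ∎

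**Example 1.** Take the mixture version of the $Z$-test example of Hoang and Dickhaus (2020). The standardized mean is $-1$ with probability $0.7$ and $2.5$ otherwise. With $z=\Phi^{-1}(1-t)$,
$$f(t)=0.7e^{-z-1/2}+0.3e^{2.5z-3.125}.$$
This density has its minimum $\mu\approx0.286$ at $t_0\approx0.233$, and $\pi_0^{\max}\approx0.749$. For $\alpha=0.05$, the test based on $\tilde m$ asymptotically reaches the Benjamini–Hochberg threshold at level $\alpha/0.286$. The best Schweder–Spjøtvoll estimator without randomization has limit $\min_\lambda h(\lambda,1)\approx0.80$ and gives only the level $\alpha/0.80$. Even the true $\pi_0$ gives only $\alpha/0.7$.

## 6 Discussion

Choosing $c$ from the data for fixed $\lambda$ requires an additive correction of exactly $\mathbb ED_m/m\sim\kappa_\lambda/\sqrt m$. Competing with all pairs $(\lambda,c)$ costs $\sqrt{3\log(1/q)}$ standard errors to first order. In both cases it suffices to calibrate under the uniform distribution, however the null parameters are placed.

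Independence of the null $p$-values cannot simply be dropped. If all hypotheses are true and all $p$-values equal one uniform variable $V_1$, then $\bar\pi_0(\lambda,c_0)=\mathbf 1\{V_1>\lambda\}$, and the bias is $-\lambda$. For fixed $c$, in contrast, the bias does not depend on the copula. We do not know which forms of weak dependence can be allowed.

Two further limitations should be noted. First, Theorem 4 uses only windows above the rejection threshold, and we make no claim about plugging in the unrestricted $\tilde\pi_0$. Second, the lower-order constants in (3) were chosen to keep the proof short, and they are conservative for moderate $m$. Theorems 2(a) and 4 hold for any positive increasing $w$ that satisfies Lemma 2(a). That condition is distribution-free and can be calibrated by simulation.

## Appendix

### Proof of Theorem 1

Write $n=m_0$. Let $r=0$ in part (a) and $r=1$ in part (b). For $t\in(0,1]$, $r\le k\le n$ and $y\in[t,1]^{n-k}$, define

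$$J_k(t,y)=(k/t)^r\,\mathbb E\Psi(y,tV_1,\dots,tV_{k-r}).$$

For $r=0$ the prefactor is one, also when $k=0$. For $r=1$ we put $J_0=0$.

**Step 1: placing one point at $t$.** We claim that, for $k\ge1$,
$$J_{k-1}(t,(y,t))\le J_k(t,y).\tag{9}$$
This is trivial if $k=r=1$. Otherwise let $\rho=\max(V_1,\dots,V_{k-r})$. Up to order, $(V_1,\dots,V_{k-r})$ is distributed as $(\rho,\rho V')$, where $V'$ consists of $k-r-1$ independent uniform variables, independent of $\rho$. The vector $(y,\rho t,\rho tV')$ is a $\rho$-contraction of $(y,t,tV')$. Hence
$$\mathbb E\Psi(y,tV_1,\dots,tV_{k-r})\ge\mathbb E[\rho^r]\;\mathbb E\Psi(y,t,tV').$$
For $r=0$ this is (9). For $r=1$, (9) follows because $\mathbb E\rho=(k-1)/k$.

**Step 2: uniform points.** Let $X_1,\dots,X_k$ be independent and uniform on $[0,t]$, and let $0<s\le t$. Let $K$ be the number of $X_j\le s$, and let $Y$ list the others. Then
$$\mathbb EJ_K(s,(y,Y))=J_k(t,y).\tag{10}$$
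Indeed, $J_K(s,(y,Y))$ is the conditional expectation, given $(X_j\vee s)_j$, of
$$\Psi(y,X)\quad(r=0),\qquad\qquad\frac1s\sum_{j=1}^k\mathbf 1\{X_j\le s\}\,\Psi\big(y,(X_l)_{l\ne j}\big)\quad(r=1).$$
In each case this variable has mean $J_k(t,y)$.

**Step 3: truncated points.** Let $\zeta_1,\dots,\zeta_k\in[0,t]$ be constants, and now define $K$ and $Y$ from the variables $X_j\vee\zeta_j$. We show by induction on $k$, for all $t$, $s$, $y$ and $\zeta$ at once, that
$$\mathbb EJ_K(s,(y,Y))\le J_k(t,y).\tag{11}$$
If all $\zeta_j\le s$, and in particular if $k=0$, this follows from (10). Otherwise we may assume that $\zeta_1=\max_j\zeta_j>s$.

Let $K'$ be the number of $X_j\le\zeta_1$, and let $Y'$ list the others. The entries of $Y'$ are unaffected by the truncation and belong to $Y$. Condition on $(X_j\vee\zeta_1)_j$. The $K'$ remaining variables are then independent and uniform on $[0,\zeta_1]$.

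- If $X_1>\zeta_1$, then $K'<k$. By induction, the conditional expectation of $J_K(s,(y,Y))$ is at most $J_{K'}(\zeta_1,(y,Y'))$.
- If $X_1\le\zeta_1$, then $X_1\vee\zeta_1=\zeta_1$ is an entry of $Y$. By induction, the conditional expectation is at most $J_{K'-1}(\zeta_1,(y,Y',\zeta_1))$. By (9), this is again at most $J_{K'}(\zeta_1,(y,Y'))$.

Taking expectations and using (10) with $s=\zeta_1$ proves (11).

**Step 4: a backward supermartingale.** Let $\mathcal F_t$ be generated by $(p_j\vee t)_{j\in I_0}$ and $(p_j)_{j\notin I_0}$. Let $K(t)$ be the number of null $p$-values in $[0,t]$, and let $Y(t)$ list the other null $p$-values. Put $M_t=J_{K(t)}(t,Y(t))$.

Let $F_j$ be the distribution function of $p_j$. By (A1), given $\mathcal F_t$, the null $p$-values in $[0,t]$ are independent with distribution functions
$$\frac{F_j(x)}{F_j(t)}=\frac xt\cdot\frac{F_j(x)/x}{F_j(t)/t},\qquad0<x\le t.$$
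By (A2), the last factor is a distribution function on $[0,t]$, possibly with an atom at zero. So these $p$-values are distributed as $X_j\vee\zeta_j$, with random $\zeta_j$ independent of the $X_j$. Conditioning on the $\zeta_j$ and applying (11), we obtain
$$\mathbb E[M_s\mid\mathcal F_t]\le M_t\quad(0<s\le t\le1),\qquad M_1=n^r\,\mathbb E\Psi(V_1,\dots,V_{n-r}).$$

**Part (a).** The null $p$-values are almost surely positive, so $M_t=\Psi((p_j)_{j\in I_0})$ for all small $t$. The claim follows from $\mathbb EM_t\le M_1$ by bounded convergence.

**Part (b).** Suppose $K(t)=k\ge1$. The value $\hat m(t)$ is unchanged if the $k$ null $p$-values in $[0,t]$ are replaced by $0,tV_1,\dots,tV_{k-1}$. The hypothesis on $\hat m$ then gives $1/\hat m(t)\le\Psi(Y(t),tV_1,\dots,tV_{k-1})$. Averaging over the $V_j$ shows that
$$\frac{K(t)}{t\,\hat m(t)}\le M_t,$$
which is also true for $K(t)=0$.

Fix $\alpha'>\alpha$ and an integer $l\ge1$. Let $\tau$ be the largest multiple $t$ of $2^{-l}$ in $(0,1)$ with $t\hat m(t)<\alpha'R(t)$, and reject the hypotheses with $p_j\le\tau$. If there is no such multiple, put $\tau=2^{-l}$ and reject nothing. Then $\tau$ is a backward stopping time with finitely many values, and the false discovery proportion is at most $\alpha'M_\tau$. By optional stopping, its mean is at most $\alpha'M_1$.

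As $l\to\infty$, right-continuity shows that the rejection set increases to
$$\{j:\ t\hat m(t)<\alpha'R(t)\text{ for some }t\in[p_j,1)\}.$$
Since $t\hat m(t)$ is non-decreasing, only the finitely many values $t\in\{p_1,\dots,p_m\}$ need to be examined, both here and in (2). So this set equals the rejection set of (2) once $\alpha'$ is close enough to $\alpha$. Applying bounded convergence twice gives $\mathrm{FDR}\le\alpha M_1$. ∎

### Proof of Corollary 1(c)

We use the identity of Simes (1986): for the order statistics of $k$ independent uniform variables and any $\beta\ge0$,
$$\mathbb P(V_{(j)}\le\beta j\text{ for some }j\le k)=\min(1,\beta k).$$
Fix $t\in(0,\lambda)$ and put
$$X=R(t)/t,\qquad Y=\min_{c>t/\lambda}m\bar\pi_0(\lambda,c)+\frac1{1-\lambda}.$$
Both are functions of $(p_j\vee t)_j$. The test makes a rejection whenever $p_{(j)}\le\alpha j/Y$ for some $j\le R(t)$. Conditioning on $(p_j\vee t)_j$ gives $\mathrm{FDR}\ge\mathbb E\min(1,\alpha X/Y)$.

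By Donsker's theorem, $\sqrt m\{\min(1/\alpha,X/Y)-1\}$ converges in law to
$$\frac{B(t)}t+\sup_{t/\lambda<c\le1}\frac{B(\lambda c)-\lambda B(c)}{1-\lambda}.$$
Treating $Y\ge m/2$ and $Y<m/2$ separately, we find $(1-X/Y)_+\le2(|X-m|+|Y-m|)/m$. The negative parts of this sequence are therefore uniformly integrable, by the Dvoretzky–Kiefer–Wolfowitz inequality. Apply Fatou's lemma, use $\mathbb EB(t)=0$, and let $t\downarrow0$. ∎

### Proof of Lemma 2

**(a)** Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables. For a non-empty set $I$ of consecutive indices, write $\xi(I)=\sum_{l\in I}\xi_l$.

The $n$ spacings of $V_1,\dots,V_{n-1}$ are jointly distributed as the ratios $\xi_l/(\xi_1+\dots+\xi_n)$, $l\le n$. These ratios are independent of their denominator, which has mean $n$. A window containing $k-1$ points is covered by $k$ consecutive spacings. Hence
$$n\,\mathbb E\Psi_w(V_1,\dots,V_{n-1})\le\mathbb E\max_{I\subseteq\{1,\dots,m\}}\frac{\xi(I)}{w(|I|)}.\tag{12}$$

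For $a>0$, let $Q_a=\max_I\xi(I)/(|I|+a)$. Put $\phi(s)=s/(1-e^{-s})$ and $\chi(y)=e^y-1-y$. For $s>0$ we have $\phi(s)\ge1$ and $0<\phi'(s)\le1$. We first show that
$$\mathbb P\big(Q_a>\phi(s)\big)\le\frac{ms^2}{2\chi(as)}.\tag{13}$$
The variables $Z_l=(1-e^{-s})\xi_l-s$ satisfy $\mathbb Ee^{Z_l}=1$ and $-\mathbb EZ_l\le s^2/2$. Let $W_0=0$ and $W_l=(W_{l-1}+Z_l)_+$. The event in (13) equals $\{\max_{l\le m}W_l>as\}$. Since $0\le\chi(y_+)\le\chi(y)$,
$$\mathbb E[\chi(W_l)\mid\xi_1,\dots,\xi_{l-1}]\le\chi(W_{l-1})+s^2/2.$$
Optional stopping at the first passage above $as$, or at time $m$ if there is none, gives (13).

The $i$-th line in (3) equals $\phi(s_i)(k+a_i)$, where $a_i=b_i/s_i$. We have $b_i\ge3$, and $\chi(y)\ge\frac45e^y$ for $y\ge3$. By (13),
$$\begin{aligned}
\mathbb E\Big(\frac{Q_{a_i}}{\phi(s_i)}-1\Big)_+&\le\int_{s_i}^\infty\frac{ms^2}{2\chi(a_is)}\,ds\le\frac{5m}{8a_i^3}\,(b_i^2+2b_i+2)\,e^{-b_i}\\
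&\le\frac{5\,m\,s_i^3\,e^{-b_i}}{4b_i}\le\frac5{12\,i^2\sqrt m}.
\end{aligned}$$
The sum over $i$ is less than $m^{-1/2}$. Therefore $\mathbb E\sup_iQ_{a_i}/\phi(s_i)\le1+m^{-1/2}$. By (3), this says that the right-hand side of (12) is at most one.

**(b)** We have $1/(1-e^{-s})\le1/s+1/2+s/12$ and also $1/(1-e^{-s})\le1/s+1$. So the $i$-th line is at most
$$k+\Big(\frac{ks_i}2+\frac{b_i}{s_i}\Big)+\Big(\frac{ks_i^2}{12}+b_i\Big).\tag{14}$$
Put $u=4+\log(m/k)$, so that $3<u\le4+\log m$. Let $s=\sqrt{3u/k}$ and
$$z=\log(s\sqrt m)=\tfrac12\{u-4+\log(3u)\}\ge u/6.$$
Choose $i=\lceil z^2\rceil$. Then $0\le\sqrt i-z\le1/(2z)$. With universal implied constants,
$$s\le s_i\le s\,(1+O(1/u)),\qquad b_i=\tfrac32u+O(\log u).$$
The first bracket in (14) is thus at most $\sqrt{3uk}+O(\sqrt k)$, and the second is $O(u)$. The factor $1+m^{-1/2}$ adds $O(\sqrt k+u)$. Finally, $\sqrt{3u}\le\sqrt{3\log_+(m/k)}+\sqrt{12}$. ∎

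### Proof of Theorem 3

Put $\delta=1/(2n)$ and $d=\sqrt{\gamma\log n/(m\delta)}$, so that $d\to0$. For $i=1,\dots,n$, let $c_i=1/2+i\delta$ and $\lambda_i=1-\delta/c_i$. The windows $(c_i-\delta,c_i)$ are disjoint. Under $\mathbb P_0$ let the $p$-values be i.i.d. uniform, and under $\mathbb P_i$ let them be i.i.d. with density
$$f_i=\frac{1-d\,\mathbf 1_{(c_i-\delta,c_i)}}{1-d\delta}=\frac{1-d\,\mathbf 1_{(0,c_i)}}{1-d\delta}+\frac{d\,\mathbf 1_{(0,c_i-\delta]}}{1-d\delta}.$$
The first summand is non-decreasing and the second is non-increasing. Under $\mathbb P_i$, at the pair $(\lambda_i,c_i)$,
$$h=\frac{1-dc_i}{1-d\delta},\qquad q=\frac{\delta(1-d)}{1-d\delta}\sim\delta,\qquad\sigma\sim\frac{c_i}{\sqrt{m\delta}}.$$
So $h$ is the mass of the first summand, and uniformly in $i$,
$$1-h\sim c_id\sim\sigma\sqrt{\gamma\log(1/q)}.\tag{15}$$

Let $S=\{T_m\le1-(m\delta)^{-1/2}\}$. By (7), $\mathbb E_0(1-T_m)_+\le\mathbb E_0(T_m-1)_+=O(m^{-1/2})$. Markov's inequality gives
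$$\mathbb P_0(S)=O(n^{-1/2}).\tag{16}$$

The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is $\Lambda_i=(1-d)^{N(\lambda_i,c_i)}(1-d\delta)^{-m}$. Under $\mathbb P_i$, the variable $\log\Lambda_i$ has mean
$$m\{q\log(1-d)-\log(1-d\delta)\}\sim\frac{m\delta d^2}2=\frac\gamma2\log n,$$
and variance at most $mq\log^2(1-d)=O(\log n)$. For $l\ne i$,
$$\mathbb E_i\Lambda_l=\Big(\frac{1-2d\delta}{(1-d\delta)^2}\Big)^m\le1.$$
Choose $\beta$ with $\max(1,\gamma/2)<\beta<3/2$, and let $\Lambda=\sum_{l=1}^n\Lambda_l$. Apply Chebyshev's inequality to $\log\Lambda_i$ and Markov's inequality to $\Lambda-\Lambda_i$. This gives $\mathbb P_i(\Lambda>n^\beta)\to0$, uniformly in $i$. By (16),
$$\frac1n\sum_{i=1}^n\mathbb P_i(S)\le o(1)+\frac1n\,\mathbb E_0\big[\Lambda\,\mathbf 1_S\,\mathbf 1\{\Lambda\le n^\beta\}\big]\le o(1)+n^{\beta-1}\mathbb P_0(S)\longrightarrow0.$$
Hence $\mathbb P_i(S)\to0$ for some sequence $i=i_m$. Outside $S$,
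$$T_m-h>1-h-(m\delta)^{-1/2}=(1-o(1))(1-h).$$
The theorem now follows from (15). ∎
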